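\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,times,fullpage}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SigX}{\widehat{\Sigma}_X}
\newcommand{\bh}{\hat{\beta}}
\newcommand{\thh}{\hat{\theta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vecop}{vec}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{A short proof of the bootstrap expansion for weighted envelope estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaging envelope estimators with \textsc{bic} weights avoids the choice of an
envelope dimension. A theorem of Eck and Cook states that bootstrapping this
average is asymptotically the same as bootstrapping the estimator at the true
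dimension. We give a one-page proof from two facts: the Gaussian deviance is
locally comparable to squared distance, and envelope models are cut out by a
rank condition. A single argument covers the observed and the resampled data,
and no likelihood asymptotics are quoted. It also improves the remainder from
$O_p(n^{1/2-p})$ to $O_p(n^{-p})$, where $p$ is the number of predictors.
\end{abstract}

\noindent\emph{Keywords}: Deviance; Envelope Models; Krylov Matrix; Model
Averaging; Residual Bootstrap.

\section{Introduction}

The envelopes of \citet{cook} are a device for estimating the coefficient
matrix $\beta\in\R^{r\times p}$ more precisely in the regression
\begin{equation}\label{model}
  Y_i=\alpha+\beta X_i+\varepsilon_i \qquad (i=1,\ldots,n).
\end{equation}
Here the errors are independent $N(0,\Sigma)$ vectors with $\Sigma>0$, and the
predictors $X_i\in\R^p$ are nonrandom and sum to zero. The method requires a
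dimension $u$, which is seldom known. \citet{eckcook} therefore averaged the
estimators from all dimensions, with weights based on the Bayesian Information
Criterion (\textsc{bic}). Their Theorem~1 compares the residual bootstrap of
this average with that of the estimator at dimension $u$. The proof uses
Wilks' theorem above $u$ and a determinant expansion of the profile likelihood
below $u$, and then goes through both cases again for the resampled data.

In this article, one elementary inequality replaces those arguments. It holds
for any data set, so it need only be proved once, and it does not involve the
estimated envelope bases.

The closest later work is that of \citet{zhang} and \citet{eck20}, who used a
log-determinant objective on Grassmannians. The former showed that
root-$n$ consistency of the unconstrained estimators suffices for consistent
selection of $u$, and we work from the same hypothesis. The latter obtained a
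model-free version of the Eck--Cook expansion, with remainders of similar form.
The comparison of likelihood ratios with squared distances goes back to
\citet{chernoff}, and the separate treatment of true and false models is
standard for \textsc{bic} \citep{haughton}. The Krylov description of envelopes
is known from their link with partial least squares \citep{clc07,pls}. Our
moment calculation for resampled residuals is of the kind used by
\citet{freedman} and \citet{eck18}. What we add is the way these ideas are
combined.

\section{The Envelope Model}

Write $\theta=(\gamma,V)$ for a candidate coefficient matrix and positive
definite covariance matrix, and put $\theta_0=(\beta,\Sigma)$. Throughout,
$\|\cdot\|$ is the Euclidean norm of all entries. The envelope model $\M_j$ of
dimension $j$ consists of the pairs
\begin{equation}\label{env}
  \gamma=G\eta,\qquad V=G\Omega G^T+G_o\Omega_oG_o^T,
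\end{equation}
where $(G,G_o)$ is orthogonal, $G$ has $j$ columns, and $\Omega,\Omega_o>0$.
Equivalently, $\theta\in\M_j$ when some $j$-dimensional $V$-invariant subspace
contains $\spn(\gamma)$. The envelope is the smallest $\Sigma$-invariant
subspace containing $\spn(\beta)$, and $u$ is its dimension.

By the Cayley--Hamilton theorem, the smallest $V$-invariant subspace containing
$\spn(\gamma)$ is the column space of the Krylov matrix
$K(\theta)=(\gamma,V\gamma,\ldots,V^{r-1}\gamma)$. Since $V$ is symmetric, this
subspace can be enlarged to any greater dimension by adjoining eigenvectors.
Hence
\begin{equation}\label{rank}
  \M_j=\{\theta:\rank K(\theta)\le j\},\qquad u=\rank K(\theta_0).
\end{equation}

Let $l(\theta)$ be the Gaussian log likelihood maximized over $\alpha$, and let
$\thh_j$ maximize it over $\M_j$. The first component of $\thh_j$ is the
envelope estimator $\bh_j$. In particular $\thh_r=(\bh_r,S)$, where $\bh_r$ is
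the least squares estimator and $S$ is the residual covariance matrix with
divisor $n$. For fixed $G$, fitting \eqref{env} amounts to regressing $G^TY$ on
$X$ and $G_o^TY$ on a constant, which gives $\gamma=GG^T\bh_r$. Thus $\thh_j$
exists when $S>0$, by compactness of the orthogonal group, and
\begin{equation}\label{bounded}
  \|\bh_j\|\le\|\bh_r\|.
\end{equation}
When $S$ is singular the estimators may be defined arbitrarily. This event has
probability tending to zero for every data set considered below.

\section{\textsc{bic} Weighted Estimators}

Up to a term common to all dimensions, the \textsc{bic} value of $\M_j$ is
$b_j=-2l(\thh_j)+pj\log n$. The estimator of \citet{eckcook} is
\[
  \bh_w=\sum_{j=1}^r w_j\bh_j,\qquad
  w_j=\frac{e^{-b_j}}{\sum_{k=1}^r e^{-b_k}}.
\]
As they do, we bound $w_j$ by keeping only the term $k=u$ in the denominator.
In terms of the deviance per observation,
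$D(\theta)=2\{l(\thh_r)-l(\theta)\}/n\ge0$, this reads
\begin{equation}\label{weights}
  w_j\le e^{b_u-b_j}=n^{p(u-j)}\exp\{nD(\thh_u)-nD(\thh_j)\}.
\end{equation}

\section{Bootstrap for $\bh_w$}

Let $\X$ have rows $X_i^T$. The resampled responses are
\begin{equation}\label{boot}
  Y^*=\X\bh_w^T+\varepsilon^*,
\end{equation}
where the $n$ rows of $\varepsilon^*$ are drawn with replacement from the least
squares residuals $\hat\varepsilon_1,\ldots,\hat\varepsilon_n$. A star marks a
quantity computed from $Y^*$, so that $\bh_w^*=\sum_jw_j^*\bh_j^*$. Orders in
probability refer to the joint law of the data and the resample. By Markov's
inequality they also hold conditionally on the data, in probability.

\begin{thm}\label{main}
Let \eqref{model} hold with envelope dimension $u\in\{1,\ldots,r\}$, and let
$\SigX=n^{-1}\X^T\X\to\Sigma_X>0$. There is a constant $c>0$, depending only on
$(\beta,\Sigma,\Sigma_X)$, such that
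\begin{equation}\label{expansion}
  \sqrt n\,\vecop(\bh_w^*-\bh_w)
  =\sqrt n\,\vecop(\bh_u^*-\bh_u)
  +O_p(n^{-p})+(u-1)\,O_p(\sqrt n\,e^{-cn}).
\end{equation}
\end{thm}

The proof is in Section~\ref{supp}. Theorem~1 of \citet{eckcook} has the same
hypotheses and the remainder
$O_p(n^{1/2-p})+2(u-1)O_p(1)\sqrt n\,e^{-n|O_p(1)|}$, so it follows from
\eqref{expansion}, with the positive constant $c$ as the factor $|O_p(1)|$.

The first remainder in \eqref{expansion} comes from dimensions above $u$. It
gains a factor $n^{-1/2}$ because those estimators are themselves within
$O_p(n^{-1/2})$ of $\bh_u$. The second comes from dimensions below $u$, whose
models lie at a positive distance from $\theta_0$.

For the approximate posterior weights, proportional to $e^{-b_j/2}$, the bound
\eqref{weights} is replaced by its square root. The same proof then gives a
total remainder $O_p(n^{-p/2})$. This vanishes even for $p=1$, unlike the order
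$O_p\{n^{(1-p)/2}\}$ found for these weights by \citet{eckcook}.

In Theorem~\ref{main}, as in the original proof, $\bh_u^*$ and $\bh_w^*$ are
computed from the same resample. An analyst who knew $u$ would instead compute
the dimension-$u$ estimator $\bh_u^\circ$ from $\X\bh_u^T+\varepsilon^*$. The
following complement, which is not used to prove the theorem, shows that this
makes no difference.

\begin{prop}\label{oracle}
Under the conditions of Theorem~\ref{main}, expansion \eqref{expansion} also
holds with $\bh_u^\circ$ in place of $\bh_u^*$.
\end{prop}

\section{Example}

The following example shows why we measure distance in both components of
$\theta$. For $j<u$, \citet{eckcook} bound the deviance below by a term that
measures only the omitted part $\widehat G_o^T\bh_r$ of the coefficients. Take
\[
  r=2,\quad p=1,\quad \Sigma_X=1,\quad
  \beta=\begin{pmatrix}2\\0\end{pmatrix},\quad
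  \Sigma=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},
\]
so that $u=2$. For $G=(\cos t,\sin t)^T$, the population fit of dimension one
minimizes
\[
  (G^T\Sigma G)\{G_o^T(\Sigma+\beta\beta^T)G_o\}
  =1+\sin^2t\,(4+2\sin2t-\cos^2t)\ge1+\sin^2t.
\]
The minimum is attained only when $\sin t=0$, and there $G_o^T\beta=0$. A bound
based on $\widehat G_o^T\bh_r$ therefore tends to zero and cannot supply a
positive $c$. Yet $D(\thh_1)\to-\log|\Sigma|=\log(4/3)$ in probability, because
the fitted covariance matrix is wrong. The rank condition \eqref{rank} detects
both kinds of misfit.

\section{Discussion}

The proof of Theorem~\ref{main} uses the envelope structure only through
\eqref{rank}, \eqref{bounded} and the parameter count in $b_j$. It needs no
limiting distribution for a likelihood ratio, no uniqueness of the maximizers
and no smoothness of the sets $\M_j$. This is why the bootstrap causes no extra
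difficulty. The resampled errors are not normal and the resampled data need
not follow $\M_u$, but their least squares fit lies within $O_p(n^{-1/2})$ of
$\theta_0$, and that is enough.

\section{Supplementary material}\label{supp}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Step 1: deviance and distance.}
Suppose that $\Sigma/2\le S\le2\Sigma$ and
$\Sigma_X/2\le\SigX\le2\Sigma_X$. Write $f\asymp g$ when each side is at most a
constant times the other, with constants depending only on $\Sigma$ and
$\Sigma_X$. We claim that, for all $\theta$,
\begin{equation}\label{key}
  \min\{1,D(\theta)\}\asymp\min\{1,\|\theta-\thh_r\|^2\}.
\end{equation}
Up to an additive constant, $-2l(\theta)/n$ equals
$\log|V|+\tr[V^{-1}\{S+(\gamma-\bh_r)\SigX(\gamma-\bh_r)^T\}]$. So, if
$\rho_1,\ldots,\rho_r$ are the eigenvalues of $S^{-1/2}VS^{-1/2}$,
\[
  D(\theta)=\sum_{k=1}^r h(\rho_k)+\|V^{-1/2}(\gamma-\bh_r)\SigX^{1/2}\|^2,
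  \qquad h(x)=\log x+\frac1x-1=\int_1^x\frac{s-1}{s^2}\,ds\ge0.
\]
If every $\rho_k$ lies in $[1/2,2]$, then
$\sum_kh(\rho_k)\asymp\sum_k(\rho_k-1)^2\asymp\|V-S\|^2$, and the second term is
$\asymp\|\gamma-\bh_r\|^2$ because $S/2\le V\le2S$. Otherwise $D(\theta)$ and
$\|V-S\|$ are both bounded below by positive constants. This proves
\eqref{key}.

\medskip\noindent
\emph{Step 2: the weighted estimator.}
Consider any random responses on the given design for which
\begin{equation}\label{rootn}
  \thh_r-\theta_0=O_p(n^{-1/2}).
\end{equation}
Then \eqref{key} applies with probability tending to one.

If $j\ge u$, then $\theta_0\in\M_j$ by \eqref{rank}. The two directions of
\eqref{key} give, in turn,
\begin{equation}\label{true}
  D(\thh_j)\le D(\theta_0)=O_p(n^{-1}),\qquad \thh_j-\theta_0=O_p(n^{-1/2}).
\end{equation}
If $j<u$, then some ball about $\theta_0$ misses $\M_j$, because a nonzero
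$u\times u$ minor of $K(\theta_0)$ stays nonzero nearby. By \eqref{key} and
\eqref{rootn}, there is a $c>0$, depending only on $(\beta,\Sigma,\Sigma_X)$,
such that $D(\thh_j)\ge2c$ with probability tending to one.

The right side of \eqref{weights} is therefore $O_p(n^{-p})$ for $j>u$ and
$O_p(e^{-cn})$ for $j<u$. Moreover $\bh_j-\bh_u$ is $O_p(n^{-1/2})$ for $j>u$
by \eqref{true}, and $O_p(1)$ for $j<u$ by \eqref{bounded}. Hence
\begin{equation}\label{single}
  \sqrt n\,(\bh_w-\bh_u)=\sqrt n\sum_{j\ne u}w_j(\bh_j-\bh_u)
  =O_p(n^{-p})+(u-1)\,O_p(\sqrt n\,e^{-cn}).
\end{equation}

\medskip\noindent
\emph{Step 3: both data sets satisfy \eqref{rootn}.}
For responses $a+\gamma X_i+e_i$, least squares gives
\begin{equation}\label{ols}
  \bh_r=\gamma+C\SigX^{-1},\qquad
  S=\frac1n\sum_ie_ie_i^T-\bar e\bar e^T-C\SigX^{-1}C^T,\qquad
  C=\frac1n\sum_ie_iX_i^T.
\end{equation}
Let the $e_i$ be independent and identically distributed with mean zero,
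covariance matrix $V$ and $E\|e_i\|^4=m$. Then
\begin{equation}\label{moments}
  E\|\bar e\|^2=\frac{\tr V}{n},\qquad
  E\|C\|^2=\frac{\tr V\,\tr\SigX}{n},\qquad
  E\Big\|\frac1n\sum_ie_ie_i^T-V\Big\|^2\le\frac mn.
\end{equation}
For the observed data $(\gamma,V)=\theta_0$, so Markov's inequality gives
\eqref{rootn}. Then \eqref{true} and \eqref{single} give
$\bh_w-\beta=O_p(n^{-1/2})$.

For the resampled data, \eqref{moments} holds conditionally on the observed
data, with $(\gamma,V)=(\bh_w,S)$ and
$m=n^{-1}\sum_i\|\hat\varepsilon_i\|^4$, since the residuals sum to zero. Each
$\hat\varepsilon_i$ is $N(0,\tau_i\Sigma)$ for some $\tau_i\in[0,1]$, so
$E(m)\le E\|\varepsilon_1\|^4$ and $m=O_p(1)$. Markov's inequality now gives
\[
  \thh_r^*=(\bh_w,S)+O_p(n^{-1/2})=\theta_0+O_p(n^{-1/2}).
\]
Thus \eqref{single} holds both with and without stars, and subtracting one
version from the other gives \eqref{expansion}.
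\end{proof}

\begin{proof}[Proof of Proposition~\ref{oracle}]
A fit depends on the data only through $z=(\bh_r,S,\SigX)$. By \eqref{ols}, the
values of $z$ for the two resamples differ by $(\bh_w-\bh_u,0,0)$. Hence both
resamples satisfy \eqref{rootn}, and both values tend in probability to
$z_0=(\beta,\Sigma,\Sigma_X)$. In view of \eqref{single}, it suffices to show
that, with probability tending to one, $\bh_u^*$ and $\bh_u^\circ$ are values of
one fixed Lipschitz function of $z$. This is clear if $u=r$, so let $u<r$.

Let $(\Gamma,\Gamma_o)$ be orthogonal, with $\Gamma$ spanning the envelope. For
$\psi=(A,\eta,\Omega,\Omega_o)$, with $A\in\R^{(r-u)\times u}$, define
$\theta(\psi)$ by the formulas in \eqref{env}, using $G=\Gamma+\Gamma_oA$ and
$G_o=\Gamma_o-\Gamma A^T$. These matrices have full column rank and
$G_o^TG=0$, so $\theta(\psi)\in\M_u$.

Conversely, let $H$ consist of $u$ columns of $K(\theta)$ that are independent
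at $\theta_0$. For $\theta$ near $\theta_0$ the matrix $\Gamma^TH$ is
invertible. If also $\theta\in\M_u$, then $\spn(H)$ is the only $u$-dimensional
$V$-invariant subspace containing $\spn(\gamma)$. So $\theta=\theta(\psi)$ for
exactly one $\psi$, namely
\[
  A=\Gamma_o^TH(\Gamma^TH)^{-1},\quad \eta=G^+\gamma,\quad
  \Omega=G^+V(G^+)^T,\quad \Omega_o=G_o^+V(G_o^+)^T,
\]
where $G^+=(G^TG)^{-1}G^T$. These expressions are smooth on a full
neighbourhood of $\theta_0$. Hence
$\|\psi-\psi_0\|=O\{\|\theta(\psi)-\theta_0\|\}$ near the point $\psi_0$ that
corresponds to $\theta_0$.

Regard $D\{\theta(\psi)\}$ as a smooth function $f(\psi,z)$. By \eqref{key},
$f(\cdot,z_0)$ vanishes at $\psi_0$ and is at least a positive multiple of
$\|\psi-\psi_0\|^2$ nearby. At $\psi_0$ it therefore has zero gradient and
positive definite Hessian. By the implicit function theorem, for $z$ near
$z_0$ the function $f(\cdot,z)$ has exactly one stationary point in a fixed
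neighbourhood of $\psi_0$, and that point is a smooth function of $z$. By
\eqref{true}, the coordinates of both dimension-$u$ fits lie in this
neighbourhood with probability tending to one. Being minimizers, they are the
corresponding stationary points, which gives the required Lipschitz function.
\end{proof}

\end{document}
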